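# A Short Proof of Boundary Stability in the Coupled SIS Bi-Virus Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gracy et al. (2022) studied a networked susceptible-infected-susceptible (SIS) model in which two viruses can infect the same individual. For positive healing rates, strongly connected spreading graphs and a common coupling parameter in $[0,1]$, they gave two spectral conditions that make a boundary equilibrium locally exponentially stable. We give a simpler proof. When the total prevalence of each virus is used as a coordinate, the Jacobian is block triangular and stability is decided by one $n\times n$ Metzler matrix. A one-line factorization links this matrix to the original conditions. For positive healing rates and strongly connected graphs, the resulting test is exact for all nonnegative coupling parameters, and it shows that the original conditions are also necessary. We also prove the other three theorems of that paper directly, under their original hypotheses.

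## 1. Introduction

Infections seldom travel through a population one at a time, and carrying one pathogen often changes a host's susceptibility to another. A basic question is whether an established pathogen can keep a second one out.

For one virus on a strongly connected network, the SIS model has been understood since Lajmanovich and Yorke (1976). The virus dies out at or below a spectral threshold and approaches a unique endemic state above it. With two mutually exclusive viruses there are *boundary equilibria*, at which only one virus is present. Their stability was studied by Sahneh and Scoglio (2014) and characterized by Ye et al. (2022, Theorem 3.10). For coinfection in a single population, Gao et al. (2016) analyzed invasion through reproduction numbers.

Gracy et al. (2022) treat coinfection on directed networks. We regard their Theorem 3, on the stability of boundary equilibria, as the main result of that paper. Its proof, the only earlier one known to us, has to handle a coupled $2n\times2n$ block of the Jacobian. It draws on Perron–Frobenius theory, a perturbation theorem for singular irreducible M-matrices, inverse positivity of nonsingular M-matrices, and the block Hurwitz criterion of Souza et al. (2017).

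This paper makes the following contributions, all for strongly connected spreading graphs.

i) We prove that theorem from a change of coordinates and a one-line identity; see Theorem 3. Besides linearization, the proof needs only one elementary fact about Metzler matrices, which we prove in four lines.

ii) For positive healing rates, the same argument gives an exact stability test for arbitrary nonnegative coupling parameters. For equal coupling parameters, it shows that the sufficient and the necessary conditions of Gracy et al. are equivalent; see Proposition 1 and Remark 1.

iii) We reprove their other three theorems under the original hypotheses; see Theorems 1, 2 and 4. The two global results come from explicit Lyapunov functions, with no appeal to the single-virus convergence theorem or to input-to-state stability.

Several ingredients have precedents. Gracy et al. use the total prevalences in their global arguments, though not in their linearization. A threshold matrix of the same form as ours was derived by Granell et al. (2013) for a discrete-time model of disease and awareness. The fixed-point iteration behind Lemma 2 is standard (Mei et al., 2017). The function $V$ in the proof of Theorem 2 is the metric of Thompson (1963). Adding a term to a weak SIS Lyapunov function to make it strict is an idea found in Ait Rami et al. (2014). What we add is the triangular form (7), the factorization (8), and the proofs built on these ingredients.

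Sections 2 and 3 set up the model and the questions. Sections 4, 5 and 6 treat extinction, persistence and monotonicity, and Section 7 concludes. Most proofs are in the Appendix, where the proof of Theorem 3 can be read on its own. Theorems 1–4 carry the same numbers as in the arXiv version of Gracy et al. (2022).

*Notation:* Inequalities between vectors or matrices are entrywise, and $a\gg b$ means $a_i>b_i$ for every $i$. For the vectors $x,y,z,h$, the corresponding capital letter denotes the associated diagonal matrix. The largest real part of an eigenvalue of $G$ is $s(G)$. The matrix $G$ is Hurwitz if $s(G)<0$, and Metzler if its off-diagonal entries are nonnegative. A $1\times1$ matrix counts as irreducible when it is nonzero, so an irreducible matrix has no zero row or column.

## 2. The Model

At each of $n$ nodes, let $x^{(1)}_i$, $x^{(2)}_i$ and $z_i$ be the fractions infected by virus 1 only, by virus 2 only, and by both. The healthy fractions and the total prevalences are
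$$h=\mathbf 1-x^{(1)}-x^{(2)}-z,\qquad y^{(m)}=x^{(m)}+z\quad(m=1,2).$$
Virus $m$ has infection matrix $B^{(m)}=[\beta^{(m)}_{ij}]$ and healing matrix $D^{(m)}=\operatorname{diag}(\delta^{(m)}_i)$. Carrying it multiplies the rate of acquiring the other virus by $\epsilon^{(m)}\ge0$. In vector form, equations (5)–(7) of Gracy et al. (2022) read
$$
\begin{aligned}
\dot x^{(1)}&=-D^{(1)}x^{(1)}+D^{(2)}z+HB^{(1)}y^{(1)}-\epsilon^{(1)}X^{(1)}B^{(2)}y^{(2)},\\
\dot x^{(2)}&=-D^{(2)}x^{(2)}+D^{(1)}z+HB^{(2)}y^{(2)}-\epsilon^{(2)}X^{(2)}B^{(1)}y^{(1)},\\
\dot z&=-(D^{(1)}+D^{(2)})z+\epsilon^{(1)}X^{(1)}B^{(2)}y^{(2)}+\epsilon^{(2)}X^{(2)}B^{(1)}y^{(1)}.
\end{aligned}\tag{1}
$$
Adding the last equation to either of the first two gives, for $\{m,k\}=\{1,2\}$,
$$
\dot y^{(m)}=-D^{(m)}y^{(m)}+\big(I-Y^{(m)}-(1-\epsilon^{(k)})X^{(k)}\big)B^{(m)}y^{(m)}.\tag{2}
$$

## 3. Problem Formulation

### 3.1. Problem Statements

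Four questions about (1) are addressed.

(i) Which conditions force both viruses to disappear?

(ii) Which conditions force convergence to a state with only one virus?

(iii) Exactly when is a boundary equilibrium locally exponentially stable?

(iv) Does the flow preserve an orthant order?

### 3.2. Key Assumptions and Preliminaries

Let $\mathcal D=\{(x^{(1)},x^{(2)},z): x^{(1)},x^{(2)},z,h\ge\mathbf 0\}$.

**Assumption 1.** The initial state lies in $\mathcal D$.

**Assumption 2.** The healing rates are nonnegative, and each $B^{(m)}$ is nonnegative and irreducible.

**Assumption 3.** Assumption 2 holds and every healing rate is positive.

**Lemma 1.** *Under Assumption 2, $\mathcal D$ is positively invariant.*

*Proof:* We have $\dot h=D^{(1)}x^{(1)}+D^{(2)}x^{(2)}-H(B^{(1)}y^{(1)}+B^{(2)}y^{(2)})$. By this and (1), each of $x_i^{(1)},x_i^{(2)},z_i,h_i$ has nonnegative derivative wherever it vanishes in $\mathcal D$. This is Nagumo's tangency condition for the compact polytope $\mathcal D$. ∎

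We use two textbook results.

- *Linearization.* An equilibrium of a smooth vector field is locally exponentially stable if and only if its Jacobian is Hurwitz (Khalil, 2002, Corollary 4.3). Local exponential stability is understood in this usual sense, in $\mathbb R^{3n}$.
- *Perron–Frobenius.* An irreducible Metzler matrix $G$ has left and right eigenvectors $\gg\mathbf 0$ for the eigenvalue $s(G)$ (Berman and Plemmons, 1994, Chapter 2).

## 4. Analysis of the Disease-Free Equilibrium

The first result settles Question (i).

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that $\epsilon^{(m)}\in[0,1]$ and $s(B^{(m)}-D^{(m)})\le0$ for $m=1,2$. Then the origin is the only equilibrium in $\mathcal D$, and every trajectory converges to it at rate $O(1/t)$.*

*Proof:* Deferred to the Appendix.

## 5. Persistence of Viruses

We state the results for virus 1. Exchanging the labels gives those for virus 2.

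### 5.1. The Single-Virus Endemic Equilibrium

**Lemma 2.** *Under Assumption 2, if $s(B^{(1)}-D^{(1)})>0$, there is a vector $\hat x$ with*
$$\mathbf 0\ll\hat x\le\mathbf 1,\qquad D^{(1)}\hat x=(I-\hat X)B^{(1)}\hat x.\tag{3}$$

Thus $(\hat x,\mathbf 0,\mathbf 0)$ is an equilibrium of (1). The next theorem settles Question (ii).

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that $s(B^{(1)}-D^{(1)})>0$, $s(B^{(2)}-D^{(2)})\le0$ and $\epsilon^{(1)}\in[0,1]$. Then $(\hat x,\mathbf 0,\mathbf 0)$ is the only nonzero equilibrium in $\mathcal D$. It is stable relative to $\mathcal D$ and attracts every trajectory with $y^{(1)}(0)\ne\mathbf 0$.*

*Proof:* Both statements are proved in the Appendix.

Since (3) involves no parameter of virus 2, Theorem 2 also shows that its solution is unique.

### 5.2. Stability of the Boundary Equilibria

We now allow virus 2 to be above its threshold as well. Put
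$$\hat B=\operatorname{diag}(B^{(1)}\hat x),\qquad M=-D^{(2)}+\big(I-\hat X+\epsilon^{(1)}\hat X\big)B^{(2)}.$$
The Metzler matrix $M$ describes virus 2 when it is rare. It meets healthy hosts with weight $1$ and carriers of virus 1 with weight $\epsilon^{(1)}$.

When $\epsilon^{(1)}=\epsilon^{(2)}=\epsilon$, the conditions of Gracy et al. involve the matrices
$$
\begin{aligned}
A&=-D^{(2)}+(I-\hat X)B^{(2)}-\epsilon\hat B, & P&=(I-\hat X)B^{(2)}+D^{(1)},\\
C&=\epsilon\hat B+\epsilon\hat XB^{(2)}, & E&=-D^{(1)}-D^{(2)}+\epsilon\hat XB^{(2)}.
\end{aligned}
$$

**Theorem 3.** *Let Assumptions 1 and 3 hold, and suppose that $s(B^{(1)}-D^{(1)})>0$.*

*(a) For any $\epsilon^{(1)},\epsilon^{(2)}\ge0$, the equilibrium $(\hat x,\mathbf 0,\mathbf 0)$ is locally exponentially stable if and only if $s(M)<0$.*

*(b) For $\epsilon^{(1)}=\epsilon^{(2)}=\epsilon\ge0$, it is locally exponentially stable if*

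 *i) $s\big(-D^{(2)}+(I-\hat X)B^{(2)}\big)<0$, and*

 *ii) $s(E-CA^{-1}P)<0$.*

*Proof:* Deferred to the Appendix, which also shows that i) makes $A$ invertible.

Part (b) is Theorem 3 of Gracy et al. (2022), without their additional hypotheses $\epsilon\le1$ and $s(B^{(2)}-D^{(2)})>0$. Part (a) settles Question (iii). Part (b) also has a converse.

**Proposition 1.** *In the setting of Theorem 3(b), local exponential stability of $(\hat x,\mathbf 0,\mathbf 0)$ implies i) and ii).*

*Proof:* Deferred to the Appendix.

**Remark 1.** Gracy et al. (2022, Proposition 2) show that $s(A)<0$ and ii) are necessary, and they remark on a gap between these and their sufficient conditions. Our proof of (b) uses i) only to obtain $s(A)<0$. Hence there is no gap: both pairs of conditions are equivalent to $s(M)<0$.

**Remark 2.** The test in (a) does not involve $\epsilon^{(2)}$. For $\epsilon^{(1)}=0$ it is the test of Ye et al. (2022) for competing viruses.

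## 6. Lack of Monotonicity

Write (1) as $\dot\xi=F(\xi)$ with $\xi=(x^{(1)},x^{(2)},z)$. If the flow on $\mathcal D$ preserves the order of the orthant with signs $\theta_a\in\{\pm1\}$, then $\theta_a\theta_b\,\partial F_a/\partial\xi_b\ge0$ for all $a\ne b$. This Kamke condition (Smith, 1988, Lemma 2.1) holds in the interior of $\mathcal D$, and by continuity on all of $\mathcal D$. It gives a negative answer to Question (iv).

**Theorem 4.** *Under Assumptions 1 and 2, the flow of (1) preserves no orthant order in the coordinates $(x^{(1)},x^{(2)},z)$.*

*Proof:* At the origin, for $\{m,k\}=\{1,2\}$,
$$\partial\dot x^{(m)}/\partial x^{(m)}=B^{(m)}-D^{(m)},\qquad \partial\dot x^{(m)}/\partial z=B^{(m)}+D^{(k)}.$$
By irreducibility, the first matrix forces all coordinates of $x^{(m)}$ to have one sign, and the second forces every $z_j$ to share it. So all the $\theta_a$ agree. But $\partial\dot x_i^{(1)}/\partial x_i^{(2)}\le-(B^{(1)}y^{(1)})_i<0$ in the interior of $\mathcal D$, a contradiction. ∎

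## 7. Conclusion

For positive healing rates and strongly connected graphs, local exponential stability of a boundary equilibrium is decided by the single matrix $M$. The Schur complement in the earlier criterion is $M$ times a nonnegative matrix, which explains why that criterion is exact. We have not addressed global behavior when both viruses are above threshold.

## Appendix

**Proof of Theorem 1:** Fix $\{m,k\}=\{1,2\}$ and drop the superscript $(m)$. Choose $w\gg\mathbf 0$ with $w^\top(B-D)=s(B-D)w^\top\le\mathbf 0$. Then $w_i\delta_i\ge(w^\top B)_i>0$. Set
$$U=\sum_i w_i\big(y_i+\tfrac12y_i^2\big).$$
Since $\epsilon^{(k)}\le1$, equation (2) gives $\dot y_i\le-\delta_iy_i+(1-y_i)(By)_i$. Multiply by $w_i(1+y_i)$, sum, and use $1-y_i^2\le1$:
$$\dot U\le w^\top(B-D)y-\sum_iw_i\delta_iy_i^2\le-cU^2.$$
Such a constant $c>0$ exists because $U\le\frac32w^\top y$ on $[0,1]^n$. Hence
$$w^\top y^{(m)}(t)\le U(t)\le\frac{U(0)}{1+cU(0)t}.\tag{4}$$
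This used only $s(B^{(m)}-D^{(m)})\le0$ and $\epsilon^{(k)}\le1$. Taking $m=1,2$ proves convergence, which excludes any other equilibrium in $\mathcal D$. ∎

**Proof of Lemma 2:** Drop the superscript $(1)$. On positive vectors, the map
$$T_i(x)=\frac{(Bx)_i}{\delta_i+(Bx)_i}$$
is continuous, order preserving and at most $1$. Choose $v\gg\mathbf 0$ with $(B-D)v=\lambda v$ and $\lambda>0$. For small $\eta>0$ we have $\eta v\le\mathbf 1$ and
$$T_i(\eta v)=\eta v_i\,\frac{\delta_i+\lambda}{\delta_i+\eta(Bv)_i}\ge\eta v_i.$$
The iterates $T^j(\mathbf 1)$ therefore decrease and stay above $\eta v$. Their limit is a fixed point of $T$, and so satisfies (3). ∎

**Proof of Theorem 2:** By (4) with $m=2$, both $x^{(2)}$ and $z$ tend to $\mathbf 0$. Drop the superscript $(1)$ and put $r=(\epsilon^{(2)}-1)x^{(2)}$, so that $r\to\mathbf 0$. Equation (2) becomes
$$\dot y_i=-\delta_iy_i+\sigma_i(By)_i,\qquad \sigma_i=1-y_i+r_i=h_i+\epsilon^{(2)}x_i^{(2)}\ge0.$$

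Let $y(0)\neq\mathbf 0$. Since $\dot y_i\ge-\delta_iy_i$, a coordinate that is positive stays positive. If $y_i\equiv0$, then $\sigma_i\to1$, so $(By)_i=0$ for large $t$. Thus $y_j\equiv0$ whenever $\beta_{ij}>0$, and irreducibility gives $y\equiv\mathbf 0$, a contradiction. So $y\gg\mathbf 0$ from some time on.

From that time, set $u_i=\log(y_i/\hat x_i)$ and $V=\max_i|u_i|$. Let $p=B\hat x\gg\mathbf 0$, so that $\delta_i=(1-\hat x_i)p_i/\hat x_i$ by (3). If $u_i=V$, then $y\le e^V\hat x$ with equality in entry $i$. Hence $(By)_i/y_i\le p_i/\hat x_i$, and
$$\dot u_i\le-\delta_i+\sigma_ip_i/\hat x_i=p_i\big(1-e^{u_i}+r_i/\hat x_i\big).\tag{5}$$
If $u_i=-V$, the same reasoning gives (5) with the inequality reversed. Since $e^V-1\ge1-e^{-V}$, the right derivative of $V$ satisfies
$$\dot V_+\le-a(1-e^{-V})+b\|r\|_\infty,\qquad a=\min_ip_i,\quad b=\max_i(p_i/\hat x_i).\tag{6}$$

Fix $\eta>0$. Eventually $b\|r\|_\infty\le\kappa:=\frac a2(1-e^{-\eta})$, and then $\dot V_+\le-\kappa$ whenever $V\ge\eta$. So $V$ enters $[0,\eta]$ and stays there. This proves $y\to\hat x$.

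For initial states close enough to $(\hat x,\mathbf 0,\mathbf 0)$, we have $V(0)\le\eta$, and (4) keeps $y^{(2)}$ small and $b\|r\|_\infty\le\kappa$ for all $t\ge0$. Then $V\le\eta$ throughout, which gives stability. Uniqueness follows by applying the convergence statements to constant trajectories. ∎

The proof of Theorem 3 rests on one classical fact (Berman and Plemmons, 1994, Chapter 6), whose proof we include.

**Lemma 3.** *For a Metzler matrix $G$, the following are equivalent: (1) $G$ is Hurwitz; (2) $G$ is invertible and $-G^{-1}\ge0$; (3) $Gv\ll\mathbf 0$ for some $v\gg\mathbf 0$.*

*Proof:* We have $e^{tG}\ge0$ for $t\ge0$, because $G+cI\ge0$ for large $c$. If $G$ is Hurwitz, then $-G^{-1}=\int_0^\infty e^{tG}dt\ge0$. If $-G^{-1}\ge0$, take $v=-G^{-1}\mathbf 1$, which is positive because an inverse has no zero row. If $Gv\ll\mathbf 0$ with $v\gg\mathbf 0$, then $\operatorname{diag}(v)^{-1}G\operatorname{diag}(v)$ is Metzler with negative row sums, hence Hurwitz by Gershgorin's theorem. ∎

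By the third condition, a Metzler matrix lying entrywise below a Hurwitz Metzler matrix is Hurwitz.

**Proof of Theorem 3:** (a) Use the linear coordinates $(y^{(1)},z,y^{(2)})$, in which $x^{(m)}=y^{(m)}-z$. By (2) and the last equation of (1), the Jacobian at $(\hat x,\mathbf 0,\mathbf 0)$ is
$$
\begin{bmatrix}
L&(1-\epsilon^{(2)})\hat B&-(1-\epsilon^{(2)})\hat B\\
0&-D^{(1)}-D^{(2)}-\epsilon^{(2)}\hat B&\epsilon^{(1)}\hat XB^{(2)}+\epsilon^{(2)}\hat B\\
0&0&M
\end{bmatrix},\tag{7}
$$
where $L=-D^{(1)}+(I-\hat X)B^{(1)}-\hat B$. The block $L$ is Metzler, and (3) gives $L\hat x=-\hat B\hat x\ll\mathbf 0$, so $L$ is Hurwitz by Lemma 3. The middle block is diagonal with negative entries. Hence (7) is Hurwitz exactly when $M$ is.

(b) The Metzler matrix $A$ lies below the matrix in i), so it is Hurwitz, and $N:=-A^{-1}P\ge0$ by Lemma 3. The matrix in ii) is $S=E+CN$, which is therefore Metzler. From the definitions, $A+C=E+P=M$ and $AN=-P$, so
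$$S=(M-P)+(M-A)N=M(I+N).\tag{8}$$
By ii) and Lemma 3, $Sv\ll\mathbf 0$ for some $v\gg\mathbf 0$. Then $u=(I+N)v\gg\mathbf 0$ and $Mu=Sv\ll\mathbf 0$. So $M$ is Hurwitz, and (a) applies. ∎

**Proof of Proposition 1:** By Theorem 3(a), $M$ is Hurwitz. The matrix in i) is Metzler and lies below $M$, so i) holds. As above, $N\ge0$, the matrix $S$ is Metzler, and (8) holds. Lemma 3 applied to $M^\top$ gives $w\gg\mathbf 0$ with $w^\top M\ll\mathbf 0$. Then $w^\top S=(w^\top M)(I+N)\ll\mathbf 0$, and Lemma 3 applied to $S^\top$ gives ii). ∎
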